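\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cNN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of High-Dimensional Distribution Generation Through Quantized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Perekrestenko, Eberhard, and B\"olcskei that ReLU networks with quantized weights turn a scalar uniform input into an approximation of any distribution on $[0,1]^d$. The proof applies Horner's rule to a known transport map, a sum of ramps along a path through the grid. At resolution $n$, it yields Wasserstein error at most $(\sqrt d+1)/n$ with depth $d+1$ and at most $8n^d$ nonzero weights, each of them $\pm1/n$ or an integer of magnitude at most $n$. The original theorem follows for all values of its parameters, and two of its three error terms turn out to be unnecessary. Finally, the networks can be encoded with $2n^d$ bits, which removes the logarithmic factors from the original complexity bound for general distributions.
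\end{abstract}

\section{Introduction}

A generative network produces samples from a complicated distribution by transforming simple noise \cite{KW,GAN}. The noise usually has far fewer coordinates than the data, and the weights are stored with finite precision. It is natural to ask how large a network must be to reach a given accuracy under both restrictions.

Bailey and Telgarsky \cite{BT} used sawtooth functions to raise the dimension of a uniform distribution. Their method was extended to two-dimensional histogram distributions in \cite{PMB}, and the number of neurons needed for this was reduced in \cite{MTY}. Perekrestenko, Eberhard, and B\"olcskei \cite{PEB} then treated arbitrary distributions $\nu$ on $[0,1]^d$ and quantized weights. Their main result \cite[Theorem VIII.1]{PEB} provides, for positive integers $n$, $s$, and $1/\delta$, a $\frac{\delta}{n}$-quantized ReLU network $\Phi$ of connectivity $\mathcal O(n^d+sn^{d-1})$ and depth $(s+3)d-s-1$ whose output under uniform input $U$ satisfies
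\begin{equation}\label{eq:PEB}
W(\Phi\#U,\nu)\le \frac{\sqrt d}{n2^s}+\frac{2\sqrt d}{n}+\frac{d(d+1)}{2}(n-1)\delta .
\end{equation}
The proof has three substantial parts: an inductive analysis of a space-filling map built from sawtooth functions and conditional distributions, the realization of this map by a network, and a second induction that bounds the transport cost of rounding all conditional masses.

Without quantization, a more direct route is known. Yang, Li, and Wang \cite{YLW} discretize the target, write the result as the push-forward of the input under a staircase function, and replace the jumps by steep ramps. Huang, Pang, Wang, and Lin \cite[Sections 3.2 and 5.2]{HPWL} let the staircase follow a serpentine walk through the grid, and they also work with ramps of width $n^{-d}$. Ordering the atoms of a measure along a short curve appears earlier in, e.g., \cite{LWDL,BSV}. Neither network construction gives the theorem of \cite{PEB}. The networks in \cite{YLW} have unrestricted real weights. Those in \cite{HPWL} decode the target from one high-precision bias over a number of layers of order $n^d$. The obstacle is that the steps of the staircase have average length $n^{-d}$, while the weight grid can be much coarser. For the choice of $\delta$ made in \cite{PEB}, its spacing is of order $n^{-3}$ in every dimension. We know of no proof of the quantized statement other than the original one.

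The purpose of this paper is to show that the obstacle is removed by the identity
\begin{equation}\label{eq:horner}
\rho\big(n\rho(y)-a\big)=\rho(ny-a),\qquad y\in\R,\ n>0,\ a\ge0,
\end{equation}
where $\rho(y)=\max(y,0)$. It allows a network to run Horner's rule in base $n$, and thereby to place a breakpoint at any multiple of $n^{-d}$ in $[0,1]$, one digit per layer. We proceed in two steps. Section~\ref{sec:ramps} approximates the target by a sum of ramps with such breakpoints. This map is a single-scale version of the one in \cite{HPWL}, and we claim no novelty for it. Section~\ref{sec:network} contains our contribution, an exact realization of the map whose hidden weights are small integers. No sawtooth functions, histogram distributions, or conditional masses occur, and no results on realizing splines or combining networks are invoked. The first and third terms in (\ref{eq:PEB}) never arise.

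Section~\ref{sec:main} states the resulting theorem, and Section~\ref{sec:bits} counts the bits needed to encode the networks. The appendix, on which nothing else depends, shortens the proof of the separate result of \cite{PEB} on histogram targets.

\section{Definitions and notation}

We first fix notation, mostly following \cite{PEB}. We write $\N=\{1,2,\dots\}$, and $[a\!:\!b]$ for the set of integers in $[a,b]$. The standard basis of $\R^d$ is $\be_1,\dots,\be_d$, the Euclidean norm is $\|\cdot\|$, and $\chi_I$ is the indicator function of $I$. By $U$ we mean the uniform distribution on $[0,1]$, and by $f\#\mu$ the push-forward of $\mu$ under $f$. The \emph{ramp function}
\[
r(y):=\rho(y)-\rho(y-1)
\]
equals $0$ for $y\le0$, equals $y$ on $[0,1]$, and equals $1$ for $y\ge1$.

\begin{definition}
A ReLU network of depth $\cL(\Phi)=L$ is a map $\Phi=W_L\circ\rho\circ W_{L-1}\circ\dots\circ\rho\circ W_1$, where $W_\ell(\mathbf x)=\mathbf A_\ell\mathbf x+\mathbf b_\ell$ and $\rho$ is applied to each coordinate. Its weights are the entries of all $\mathbf A_\ell$ and $\mathbf b_\ell$, and its connectivity $\cM(\Phi)$ is the number of nonzero weights. For $\ell\in[1\!:\!(L-1)]$, the neurons of layer $\ell$ are the coordinates of $\rho\circ W_\ell\circ\dots\circ\rho\circ W_1$. The networks mapping $\R$ to $\R^d$ form the set $\cNN_{1,d}$.
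\end{definition}

\begin{definition}[{\cite[Definition VI.3]{PEB}}]
Let $\Delta>0$. A number $w$ is of Type~1 if it belongs to $\Delta\Z\cap[-1/\Delta,1/\Delta]$, and of Type~2 if $1/w$ does. A network all of whose weights are of Type~1 or Type~2 is called $\Delta$-quantized.
\end{definition}

As in \cite[Definitions VI.1 and VI.2]{PEB}, the parameter $\delta$ always has the form $\delta=1/A$ with $A\in\N$.

\begin{definition}
The Wasserstein distance between distributions $\mu$ and $\nu$ on $\R^d$ is $W(\mu,\nu):=\inf\mathbb E\|\mathbf X-\mathbf Y\|$, where the infimum runs over all jointly distributed $\mathbf X\sim\mu$ and $\mathbf Y\sim\nu$.
\end{definition}

The only outside fact used in our proofs is the triangle inequality for $W$ \cite[Chapter 6]{Villani}.

\section{Sums of ramps generate arbitrary distributions}\label{sec:ramps}

This section constructs the transport map. It walks through the grid one edge at a time and rests at each grid point for approximately the mass that the target places near that point.

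\begin{lemma}\label{lem:ramps}
Let $d,n\in\N$ and $N=n^d$. There are vectors $\bv_1,\dots,\bv_{N-1}\in\{\pm\be_1/n,\dots,\pm\be_d/n\}$ with the following property. For every distribution $\nu$ on $[0,1]^d$, there are integers $0\le k_1\le\dots\le k_{N-1}\le N-1$ such that the map
\begin{equation}\label{eq:M}
M(x):=\sum_{j=1}^{N-1}\bv_j\,r(Nx-k_j)
\end{equation}
satisfies $W(M\#U,\nu)\le(\sqrt d+1)/n$.
\end{lemma}

\begin{proof}
List the points of the grid $\{0,\frac1n,\dots,\frac{n-1}{n}\}^d$ as $\bp_0=\mathbf 0,\bp_1,\dots,\bp_{N-1}$ so that each $\bv_j:=\bp_j-\bp_{j-1}$ has the form $\pm\be_i/n$. For $d=1$, take the increasing order. For $d>1$, give the last coordinate the values $0,\frac1n,\dots,\frac{n-1}{n}$ in turn, and run through the list for $d-1$ alternately forwards and backwards.

Send each point of $[0,1]^d$ to the first of its nearest grid points. This turns $\nu$ into a distribution $\nu'$ on the grid with $W(\nu',\nu)\le\sqrt d/n$. Set $t_j:=\sum_{i<j}\nu'(\{\bp_i\})$ for $j\in[0\!:\!N]$. The staircase function
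\[
S(x):=\sum_{j=1}^{N-1}\bv_j\,\chi_{[t_j,\infty)}(x)
\]
equals $\bp_j$ on $[t_j,t_{j+1})$, so $S\#U=\nu'$.

Let $k_j:=\min(\lfloor Nt_j\rfloor,N-1)$. These integers are nondecreasing in $j$, and $t_j\in[k_j/N,(k_j+1)/N]$. The functions $r(Nx-k_j)$ and $\chi_{[t_j,\infty)}(x)$ agree outside this interval and differ by at most $1$ on it. Hence
\[
W(M\#U,\nu')\le\int_0^1\|M(x)-S(x)\|\,dx\le\sum_{j=1}^{N-1}\frac{\|\bv_j\|}{N}\le\frac1n,
\]
and the triangle inequality gives the claim.
\end{proof}

\section{Quantized networks realize sums of ramps}\label{sec:network}

Read as a network with one hidden layer, (\ref{eq:M}) has weights as large as $n^d$. We now spread their base-$n$ digits over $d$ layers.

\begin{lemma}\label{lem:network}
For every integer $L\ge d+1$, the map $M$ in (\ref{eq:M}) agrees on $[0,1]$ with a network $\Phi\in\cNN_{1,d}$ that has $\cL(\Phi)=L$, $\cM(\Phi)\le8n^d+L-d-1$, and all weights in $[-n\!:\!n]\cup\{\pm1/n\}$.
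\end{lemma}

\begin{proof}
For $n=1$ we have $M=\mathbf 0$ and take all weights to be zero. Let $n\ge2$. It suffices to treat $L=d+1$, since prepending a layer $x\mapsto\rho(x)$ costs one weight and changes nothing on $[0,1]$.

For $x\in[0,1]$, set $\varphi_{\ell,k}(x):=\rho(n^\ell x-k)$, so that $\varphi_{0,0}$ is the input. Identity (\ref{eq:horner}) is trivial for $y\ge0$, and both of its sides vanish for $y<0$. Given $\ell\ge1$ and $k\in[0\!:\!n^\ell]$, write $k=nq+a$ with $q\in[0\!:\!(n^{\ell-1}-1)]$ and $a\in[0\!:\!n]$. Then (\ref{eq:horner}) with $y=n^{\ell-1}x-q$ reads
\begin{equation}\label{eq:recursion}
\varphi_{\ell,k}=\rho\big(n\,\varphi_{\ell-1,q}-a\big).
\end{equation}
For $\ell\in[1\!:\!(d-1)]$, let layer $\ell$ consist of the neurons $\varphi_{\ell,k}$, $k\in[0\!:\!(n^\ell-1)]$. Let layer $d$ contain a separate pair of neurons $\varphi_{d,k_j},\varphi_{d,k_j+1}$ for each $j\in[1\!:\!(N-1)]$. By (\ref{eq:recursion}), every neuron is computed from one neuron of the preceding layer, or from the input, using the two weights $n$ and $-a$. The output is
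\[
M=\sum_{j=1}^{N-1}\bv_j\big(\varphi_{d,k_j}-\varphi_{d,k_j+1}\big),
\]
which takes $2(N-1)$ nonzero weights, all equal to $\pm1/n$. There are $\sum_{\ell=1}^{d-1}n^\ell+2(N-1)\le3N$ neurons, so $\cM(\Phi)\le2\cdot3N+2N=8N$.
\end{proof}

\section{Generation of arbitrary distributions of bounded support}\label{sec:main}

The two lemmas together give the main result. Its second part is \cite[Theorem VIII.1]{PEB}, with explicit constants that do not depend on $d$.

\begin{theorem}\label{thm:main}
Let $d,n,A\in\N$, let $\delta=1/A$, and let $\nu$ be a distribution on $[0,1]^d$. For every integer $L\ge d+1$, there is a $\frac\delta n$-quantized network $\Phi\in\cNN_{1,d}$ with $\cL(\Phi)=L$ and $\cM(\Phi)\le8n^d+L-d-1$ such that
\begin{equation}\label{eq:main}
W(\Phi\#U,\nu)\le\frac{\sqrt d+1}{n}.
\end{equation}
In particular, for every $s\in\N$, there is a $\frac\delta n$-quantized network $\Phi\in\cNN_{1,d}$ with $\cL(\Phi)=(s+3)d-s-1$ and $\cM(\Phi)\le8n^d+3sn^{d-1}$ that satisfies (\ref{eq:PEB}).
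\end{theorem}

\begin{proof}
Take $M$ from Lemma~\ref{lem:ramps} and $\Phi$ from Lemma~\ref{lem:network}. Then $\Phi\#U=M\#U$, which gives (\ref{eq:main}). All weights lie in $\frac1n\Z\cap[-n,n]\subseteq\frac1{nA}\Z\cap[-nA,nA]$, so they are of Type~1 for $\Delta=\delta/n$.

For the second part, choose $L=(s+3)d-s-1$. Then $L-d-1=(s+2)(d-1)$, which is nonnegative and, for $n\ge2$, at most $3sn^{d-1}$. For $n=1$, the network has no nonzero weights. Finally, (\ref{eq:main}) implies (\ref{eq:PEB}) because $\sqrt d+1\le2\sqrt d$.
\end{proof}

The same network serves for every $\delta$, and it has no weights that need to be of Type~2. Moreover, the right-hand side of (\ref{eq:PEB}) decreases to $2\sqrt d/n$ as $s\to\infty$ and $\delta\to0$. Theorem~\ref{thm:main} reaches this limiting accuracy already at depth $d+1$ and with $\delta=1$.

The extension to bounded supports, \cite[Theorem VIII.3]{PEB}, follows by rescaling.

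\begin{corollary}
Let $T(\mathbf x)=\alpha\mathbf x+\boldsymbol\beta$ with $\alpha>0$ and $\boldsymbol\beta\in\R^d$, and let $\nu$ be a distribution on $T([0,1]^d)$. There is a network $\Phi$ with the quantization, depth, and connectivity in either part of Theorem~\ref{thm:main} such that
\[
W\big((T\circ\Phi)\#U,\nu\big)\le\alpha\,\frac{\sqrt d+1}{n}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $T^{-1}\#\nu$. Applying $T$ to both members of a coupling multiplies their distance by $\alpha$.
\end{proof}

\section{Complexity of the generating networks}\label{sec:bits}

We next count the bits needed to specify a network of accuracy $\eps$. The bound in \cite[Lemma IX.4]{PEB} is $C(d)\,\eps^{-d}\log^2(\eps^{-1})$. In our construction, the target enters only through a monotone sequence of integers, and this saves both logarithms.

\begin{corollary}
Let $d\in\N$, $\eps\in(0,1)$, and $n=\lceil(\sqrt d+1)/\eps\rceil$. There is a set of at most $2^{\ell(\eps)}$ networks, all $\frac1n$-quantized and of depth $d+1$, with
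\[
\ell(\eps)=2n^d\le2(\sqrt d+2)^d\,\eps^{-d},
\]
such that every distribution $\nu$ on $[0,1]^d$ satisfies $W(\Phi\#U,\nu)\le\eps$ for some $\Phi$ in this set.
\end{corollary}

\begin{proof}
Take one network from Lemma~\ref{lem:network} for each sequence $0\le k_1\le\dots\le k_{N-1}\le N-1$. There are $\binom{2N-2}{N-1}\le2^{2N}$ such sequences, and Lemma~\ref{lem:ramps} gives the accuracy.
\end{proof}

The order $\eps^{-d}$ is known to be the optimal number of bits for describing distributions on $[0,1]^d$ to accuracy $\eps$ by any method. See \cite[Sections 1, 3.4, and 4.1]{HPWL} and the references there.

\appendices
\section{Histogram target distributions}

On the way to (\ref{eq:PEB}), it is shown in \cite[Theorem VI.6]{PEB} that for a histogram target of fixed resolution the error decays exponentially in the depth. Our proof of Theorem~\ref{thm:main} bypasses this result. Since it is of interest in its own right, we add a short proof. The transport map below is that of \cite{PEB}, which builds on \cite{BT,PMB}. We only shorten its analysis and realization.

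Let $d,n\ge2$ and $\Delta=\delta/n$. We consider words $\bz$ over the alphabet $[0\!:\!(n-1)]$, write $|\bz|$ for the length of $\bz$, and write $\bz a$ for $\bz$ followed by the letter $a$. A \emph{$\delta$-quantized histogram distribution} $\mu$ of resolution $n$ is given by positive multiples $\pi_{\bz a}$ of $\Delta$ with $\sum_a\pi_{\bz a}=1$ for every $\bz$ with $|\bz|<d$. On each cube $(\bz+[0,1]^d)/n$ with $|\bz|=d$, it is uniform and has mass $\pi_{z_1}\pi_{z_1z_2}\cdots\pi_{z_1\dots z_d}$.

\begin{theorem}[{\cite[Theorem VI.6]{PEB}}]
For every such $\mu$ and every $s\in\N$, there is a $\Delta$-quantized network $\Psi\in\cNN_{1,d}$ with $\cM(\Psi)=\mathcal O(n^d+sn^{d-1})$ and $\cL(\Psi)=(s+3)d-s-1$ such that $W(\Psi\#U,\mu)\le\sqrt d/(n2^s)$.
\end{theorem}

\begin{proof}
Let $g(y):=2\rho(y)-4\rho(y-\frac12)+2\rho(y-1)$ be the tent map. Its $s$-fold composition $g_s$ vanishes outside $(0,1)$ and maps each interval $[h2^{-s},(h+1)2^{-s}]$, $h\in[0\!:\!(2^s-1)]$, affinely onto $[0,1]$. Put $b_{\bz a}:=\sum_{a'<a}\pi_{\bz a'}$ and, starting from $u_\varnothing:=x$, define
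\[
y_{\bz a}:=\frac{u_{\bz}-b_{\bz a}}{\pi_{\bz a}},\qquad
u_{\bz a}:=g_s(y_{\bz a}),\qquad
Z_k:=\frac1n\sum_{|\bz|=k}r(y_{\bz}),\quad k\in[1\!:\!d].
\]

\emph{Error.} Let $x\sim U$. We define random indices $(a_k,h_k)$ for $k=1,\dots,d$ in turn, maintaining the following property before step $k$. With $\bz=a_1\dots a_{k-1}$, the variable $u_{\bz}$ is uniform on $[0,1]$ given all earlier indices, and $u_{\bz'}=0$ for every other word $\bz'$ of length $k-1$. This is true for $k=1$.

At step $k$, the other words satisfy $y_{\bz'a}\le0$ for all $a$. Almost surely, there is exactly one letter $a_k$ with $Y_k:=y_{\bz a_k}\in(0,1)$, and then $y_{\bz a}>1$ for $a<a_k$ and $y_{\bz a}<0$ for $a>a_k$. Thus $Z_k=(a_k+Y_k)/n$, and $u$ vanishes on all words of length $k$ except $\bz a_k$. Set $h_k:=\lfloor2^sY_k\rfloor$. Given the earlier indices, the event $(a_k,h_k)=(a,h)$ says that $u_{\bz}$ lies in an interval of length $2^{-s}\pi_{\bz a}$, which $u_{\bz}\mapsto u_{\bz a}$ maps affinely onto $[0,1]$, up to endpoints. So this event has conditional probability $2^{-s}\pi_{\bz a}$, and given it, $u_{\bz a}$ is uniform. The property therefore persists.

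The indices specify which cube of the grid with spacing $1/(n2^s)$ contains $(Z_1,\dots,Z_d)$. Multiplying the conditional probabilities shows that each such cube has probability $2^{-sd}\pi_{a_1}\cdots\pi_{a_1\dots a_d}$, which is its mass under $\mu$. Coupling the two distributions within each cube gives the error bound.

\emph{Network.} For $k=1,\dots,d$ in turn, use one layer for the neurons
\[
P_{\bz a}:=\rho(u_{\bz}-b_{\bz a}),\qquad Q_{\bz a}:=\rho(u_{\bz}-b_{\bz a}-\pi_{\bz a}),\qquad |\bz a|=k.
\]
One neuron of the following layer holds $nZ_k=\sum_{|\bz|=k}(P_{\bz}-Q_{\bz})/\pi_{\bz}\ge0$. It is carried to the end with weights $1$ and multiplied by $1/n$ at the output. If $k<d$, the $s$ layers following the neurons $P_{\bz},Q_{\bz}$ also compute $u_{\bz}=g_s(P_{\bz}/\pi_{\bz})$ for all $|\bz|=k$. Each application of $g$ uses the neurons $\rho(y)$ and $\rho(y-1)$ and two copies of $\rho(y-\frac12)$, so that $g(y)$ enters the next layer with coefficients $\pm2$.

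Up to sign, every nonzero weight is $1$, $2$, $\frac12$, $1/\pi_{\bz}$, or a multiple of $\Delta$ in $(0,1]$. Since $1/\Delta\ge2$ is an integer, the network is $\Delta$-quantized. Its depth is $(d-1)(s+1)+3$, and prepending $2d-3$ layers $x\mapsto\rho(x)$ gives the stated depth. Step $k<d$ uses $\mathcal O(sn^k)$ weights, and step $d$ uses $\mathcal O(n^d)$. Carrying and padding use $\mathcal O(sd^2)$ weights. As $d^2\le3n^{d-1}$, the total is $\mathcal O(n^d+sn^{d-1})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KW}
D.~P. Kingma and M.~Welling, ``Auto-encoding variational Bayes,'' in \emph{International Conference on Learning Representations}, 2014.

\bibitem{GAN}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio, ``Generative adversarial nets,'' in \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{BT}
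B.~Bailey and M.~Telgarsky, ``Size-noise tradeoffs in generative networks,'' in \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1810.11158.

\bibitem{PMB}
D.~Perekrestenko, S.~M\"uller, and H.~B\"olcskei, ``Constructive universal high-dimensional distribution generation through deep ReLU networks,'' in \emph{International Conference on Machine Learning}, PMLR 119, pp.~7610--7619, 2020.

\bibitem{MTY}
M.~Mukherjee, A.~Tchamkerten, and M.~Yousefi, ``Approximating probability distributions by ReLU networks,'' arXiv:2101.09973, 2021.

\bibitem{PEB}
D.~Perekrestenko, L.~Eberhard, and H.~B\"olcskei, ``High-dimensional distribution generation through deep neural networks,'' \emph{Partial Differential Equations and Applications}, vol.~2, no.~5, art.~64, 2021. Statement numbers refer to arXiv:2107.12466.

\bibitem{YLW}
Y.~Yang, Z.~Li, and Y.~Wang, ``On the capacity of deep generative networks for approximating distributions,'' \emph{Neural Networks}, vol.~145, 2022. arXiv:2101.12353.

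\bibitem{HPWL}
L.~Huang, L.~Pang, T.~Wang, and J.~Lin, ``Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences,'' arXiv:2612.36284, 2026.

\bibitem{LWDL}
Y.~Li, W.~Wang, K.~Deng, and J.~S. Liu, ``Stratification and optimal resampling for sequential Monte Carlo,'' \emph{Biometrika}, vol.~109, no.~1, pp.~181--194, 2022.

\bibitem{BSV}
M.~Boedihardjo, T.~Strohmer, and R.~Vershynin, ``Private measures, random walks, and synthetic data,'' \emph{Probability Theory and Related Fields}, vol.~189, pp.~569--611, 2024.

\bibitem{Villani}
C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
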